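# Counterfactual Delayed Feedback Learning without Time Sufficiency: Exact Minimax Risk under Mixed Exponential Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous treatment effects on eventual outcomes must often be estimated before all responses have arrived. Recent work identifies these effects under time sufficiency, which requires observation to outlast the longest possible delay. We determine how far this requirement can be relaxed when delays are arbitrary mixtures of exponentials whose rates are at least a known $a>0$. We assume unconfoundedness, time independence, overlap, Hölder response probabilities, and an $s$-smooth effect in $m$ covariates. If observation times have a fixed endpoint $L$, with at least polynomial mass near it, the minimax root mean squared error is
$$(4+o(1))\exp\Big(-2\sqrt{\tfrac{aL}{\pi}\log n}+\tfrac{2aLm}{\pi s}\Big).$$
Thus every such window permits uniform consistency, none permits a polynomial rate, and the dimension affects only the constant. Under monotonicity, principal ignorability and analogous regularity, the minimax error for the effect on the response time is asymptotically $\sqrt{L\log n/(\pi a)}$ times larger. For exponential observation times of known rate $\theta$ and sufficiently regular response probabilities, we obtain the minimax rate for the eventual effect, which has a phase transition at $\theta=a$.

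## 1 Introduction

Heterogeneous treatment effects (HTE) guide decisions in medicine and online markets, where the outcome of interest often arrives late. For example, a user who has not purchased a week after a recommendation may purchase next month or never. The data do not say which.

Anonymous (n.d.) formalizes this problem with potential response times. That paper identifies the HTE on the eventual outcome, and the HTE on the response time among units that respond under both treatments. Its algorithm, CFR-DF, combines counterfactual regression (Shalit et al., 2017) with a delay model, implemented as an exponential law as in Chapelle (2014).

However, its identification theorems assume *time sufficiency*: the largest possible response time is strictly below the largest observation time. No exponential delay satisfies this condition, so the implemented method relies on extrapolation. Moreover, its delay model is fragile. If the covariates omit a determinant of the response rate, the delay becomes a *mixture* of exponentials, even when there is no confounding.

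In this paper, we ask how well any algorithm can do under such mixtures. The closest results concern extrapolation to a fixed finite time (Brown & Grabovsky, 2024), or give the logarithm of the risk in Poisson mixture problems (Wu & Yang, 2019; Ali, 2026). For a bounded window, we determine the risk itself up to a factor $1+o(1)$. Appendix A.1 discusses these works.

Our contributions, under the assumptions of Section 2.3, are as follows:

- We prove lower bounds with exact constants for both causal parameters under a bounded observation window.
- We construct explicit estimators that attain these bounds without fitting a propensity score or a delay distribution.
- For exponential observation times, the design simulated by Anonymous (n.d.), we determine the minimax rate for the eventual effect, including the logarithm at the phase transition.

## 2 Heterogeneous Treatment Effect without Time Sufficiency

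### 2.1 Notation and Setup

A unit has covariates $X\in[0,1]^m$, a treatment $W\in\{0,1\}$, an observation time $T$, and potential response times $D(0),D(1)\in(0,\infty]$. Its eventual potential outcomes are $Y(w)=\mathbb I(D(w)<\infty)$, and $D=D(W)$. For $n$ independent, identically distributed units we observe $(X,W,T,\mathbb I(D\le T))$, together with $D$ when $D\le T$.

The law of $T$ given $X$ is fixed and follows one of two designs.

- **Bounded window.** $T\le L$, and $\mathbb P(T\ge t\mid X)\ge c_0(L-t)^{k_0}$ for $0\le t<L$, where $c_0>0$ and $k_0\ge0$. Examples are $T\equiv L$ and $T$ uniform on $[0,L]$.
- **Exponential observation.** $T$ is exponential with rate $\theta$ and independent of $X$.

Let $\mathcal H(s)$ contain the functions whose derivatives of order $k=\lceil s\rceil-1$ are $(s-k)$-Hölder with a fixed positive constant. We write $\|\sigma\|$ for the total variation norm of a signed measure, $\delta_\lambda$ for a point mass, and $\sim$ for a ratio tending to one. All model constants are fixed and known, and $c,C>0$ may depend on them.

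### 2.2 Parameters of Interest

Put $p_w(x)=\mathbb P(Y(w)=1\mid X=x)$ and $d_w(x)=\mathbb E[D(w)\mid Y(w)=1,X=x]$. We study the two estimands of Anonymous (n.d.):

- the eventual effect $\tau(x)=p_1(x)-p_0(x)$;
- the response time effect $\tau_D(x)=\mathbb E[D(1)-D(0)\mid Y(0)=Y(1)=1,X=x]$.

For $g\in\{\tau,\tau_D\}$, the minimax risk is
$$R_n(g)=\inf_{\hat g}\sup_{\mathbb P}\Big(\mathbb E\int(\hat g-g)^2\,d\mathbb P_X\Big)^{1/2}.$$
The supremum is over the laws satisfying Assumptions 1–4 below for $\tau$, and Assumptions 1–5 for $\tau_D$.

### 2.3 Minimax Results

Fix $a>0$, $s>0$, $0<\beta\le\min(s,1)$ and $0<\eta\le1/4$.

**Assumption 1** (Unconfoundedness). $W\perp\!\!\!\perp(D(0),D(1))\mid X$.

**Assumption 2** (Time Independence). $T\perp\!\!\!\perp(D(0),D(1),W)\mid X$.

**Assumption 3** (Mixed Exponential Delay). For some measure $\mu_{w,x}$ on $[a,\infty)$ of mass $p_w(x)$,
$$\mathbb P(D(w)\le t\mid X=x)=\int(1-e^{-\lambda t})\,d\mu_{w,x}(\lambda).$$

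**Assumption 4** (Overlap and Smoothness). The density of $X$ lies in $[\eta,1/\eta]$, and $\eta\le\mathbb P(W=1\mid X)\le1-\eta$. Also $p_0,p_1\in\mathcal H(\beta)$ and $\tau\in\mathcal H(s)$.

**Assumption 5** (Always-Positive Stratum). Monotonicity, $Y(0)\le Y(1)$, and principal ignorability, $(W,Y(w))\perp\!\!\!\perp D(1-w)\mid Y(1-w),X$ for $w=0,1$, hold. Also $p_0,p_1\ge\eta$, $d_0,d_1\in\mathcal H(\beta)$ and $\tau_D\in\mathcal H(s)$.

Assumption 3 replaces time sufficiency and requires no continuity of $\mu_{w,x}$ in $x$. A lower bound on the rates is needed because responders with rate near zero resemble non-responders. Assumption 5 gives $\tau_D=d_1-d_0$. All proofs are in Appendix A.2.

**Theorem 1.** *Under Assumptions 1–4 and a bounded window, with $A=aL/\pi$,*
$$R_n(\tau)\sim r_n:=4\exp\big(-2\sqrt{A\log n}+2Am/s\big).$$

Reaching error $\epsilon$ therefore takes $\epsilon^{-m/s+o(1)}\exp\{\pi\log^2(4/\epsilon)/(4aL)\}$ units. To leading order in the exponent, doubling the window is worth as much as squaring the sample size. The nuisance smoothness $\beta$ does not appear, although it can change the rate when feedback is immediate (Kennedy et al., 2024).

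**Theorem 2.** *Under Assumptions 1–5 and a bounded window,*
$$R_n(\tau_D)\sim\sqrt{\frac{L\log n}{\pi a}}\;r_n.$$

Exponential observation times restore a polynomial rate, though not always the usual one.

**Theorem 3.** *Consider Assumptions 1–4 with exponential observation. Let $\rho=\max\{2,\ \pi/(2\arctan\sqrt{a/\theta})\}$ and suppose $\beta/m>s/(\rho s+m)$, which is automatic if $\beta=s$. Then*
$$R_n(\tau)\asymp\begin{cases}n^{-s/(2s+m)},&\theta<a,\\ (\log n/n)^{s/(2s+m)},&\theta=a,\\ n^{-s/(\rho s+m)},&\theta>a.\end{cases}$$

For example, $\theta=3a$ gives $n^{-s/(3s+m)}$. Every lower bound above holds in a randomized trial that satisfies monotonicity and principal ignorability. No improvement in confounding adjustment can overcome these bounds.

## 3 Counterfactual Regression with Extrapolated Feedback

In this section, we construct the estimator for a bounded window. It replaces each missing eventual outcome by a nearly unbiased score and then smooths the contrast between arms.

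**Extrapolation Step.** For a frequency $\kappa>0$, define
$$F_\kappa(z)=\frac1{M_0}\int_{\mathbb R}e^{-z\operatorname{sech}u}\sqrt{\operatorname{sech}u}\,\cos(\kappa u)\,du,$$
where $M_0$ is chosen so that $F_\kappa(0)=1$. Take $\ell\in[L/2,L]$ and put $\gamma=1/F_\kappa(-a\ell)$. Let $\nu$ be the image under $u\mapsto\ell\operatorname{sech}u$ of the signed measure
$$\gamma M_0^{-1}e^{a\ell\operatorname{sech}u}\sqrt{\operatorname{sech}u}\,\cos(\kappa u)\,du.$$
Then $\nu$ is carried by $[0,\ell]$ and has mass one. With $H=\int t\,d\nu(t)$, the scores are
$$Z=\int\mathbb I(D\le t)\,d\nu(t),\qquad Z^D=\int\min(D,t)\,d\nu(t)-H(1-Z).$$
Both vanish when $D>\ell$, so both are observed when $T\ge\ell$. Let $\mathbb E_\lambda$ denote expectation when $D$ is exponential with rate $\lambda$. Direct integration gives
$$\mathbb E_\lambda Z=1-b(\lambda),\qquad \mathbb E_\lambda Z^D=\frac1\lambda-\Big(H+\frac1\lambda\Big)b(\lambda),\tag{1}$$
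where $b(\lambda)=\int e^{-\lambda t}d\nu(t)=\gamma F_\kappa(\ell(\lambda-a))$.

**Lemma 1.** *As $\kappa\to\infty$, uniformly in $\ell\in[L/2,L]$,*
$$\gamma\sim2e^{-2\sqrt{a\ell\kappa}},\qquad H\sim\sqrt{\ell\kappa/a},\qquad\sup_{\lambda\ge a}|b(\lambda)|\sim\gamma,\qquad |Z|+\frac{|Z^D|}{H}\le C\gamma\sqrt\kappa\,e^{\pi\kappa/2}.$$

**Regression Step.** Fix $\varepsilon>0$. Take a bounded kernel $K$ on $[0,1]^m$ with integral one, vanishing moments of orders $1,\dots,\lceil s\rceil-1$, and $\int|K|\le1+\varepsilon$. To obtain one, start from the uniform density on $[0,\zeta]^m$, whose moments of positive order are $O(\zeta)$. Cancel these moments with a polynomial on $[0,1]^m$ of integral zero and size $O(\zeta)$, and take $\zeta$ small.

For a bandwidth $h\le1/2$, let $K_x$ be $K$ rescaled by $h$, translated to $x$, and reflected in coordinates as needed to stay in $[0,1]^m$. Partition $[0,1]^m$ into cubes $Q$ of side $h_0$. Certain units are designated *usable*, here those with $T\ge\ell$. Let $\bar Z_{w,Q}$ be the mean score of the usable units in arm $w$ and cube $Q$. The estimator is
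$$\hat g(x)=\sum_Q(\bar Z_{1,Q}-\bar Z_{0,Q})\int_QK_x.$$

**Lemma 2.** *Assume the density and overlap bounds of Assumption 4, and that a unit is usable with probability at least $q$ given $(X,W)$. Suppose that, given $X=x$, $W=w$ and usability, a score has mean within $B$ of $g_w(x)$ and second moment at most $V$. Here $g_0,g_1\in\mathcal H(\beta)$ are bounded by a fixed constant, and $g=g_1-g_0\in\mathcal H(s)$. Let $nqh_0^m\ge\log^2n$, and set $\hat g=0$ if some arm of some cube has fewer than $\eta^2nqh_0^m/2$ usable units. Then, for every $x$,*
$$\big(\mathbb E(\hat g(x)-g(x))^2\big)^{1/2}\le2(1+\varepsilon)B+C_\varepsilon\Big(h^s+h_0^\beta+\sqrt{\frac V{nqh^m}}+\frac1n\Big).$$

## 4 Hard Instances

### 4.1 Data Generation

Let $\sigma$ be a signed measure on $[a,\infty)$ with $\|\sigma\|\le1$. Define
$$\Delta=\int d\sigma,\qquad J=\int\frac{d\sigma(\lambda)}\lambda,\qquad f_\sigma(t)=\int\lambda e^{-\lambda t}d\sigma(\lambda),$$
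$$I(\sigma)=\int_0^\infty f_\sigma(t)^2e^{at}\sup_x\mathbb P(T\ge t\mid X=x)\,dt.$$
The numbers $\Delta$ and $J$ measure how much $\sigma$ moves the estimands, and $I(\sigma)$ measures how visible it is in the data. For $\varepsilon\in(0,1/4)$ and $u\in[-1,1]$, put
$$\mu^u=(1-2\varepsilon)\big(|\sigma|+u\sigma+(1-\|\sigma\|)\delta_a\big)+\varepsilon\delta_a.$$
This is a nonnegative measure of mass $1-\varepsilon+(1-2\varepsilon)u\Delta$.

Partition $[0,1]^m$ into cubes $Q=x_Q+h[0,1]^m$. Let $\psi$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)^m$, and equal to one on a set of volume at least $1-\varepsilon$. For signs $\xi_Q\in\{\pm1\}$, set
$$u(x)=\sum_Q\xi_Q\,\psi\Big(\frac{x-x_Q}h\Big),\qquad\mu_{1,x}=\mu^{u(x)},\qquad\mu_{0,x}=(1-2\varepsilon)\mu^{-u(x)}.$$
Let $X$ be uniform and $W$ an independent fair coin. Set $Y(w)=\mathbb I(U\le p_w(X))$ for one independent uniform variable $U$. Given $X$, draw $T$ and the two finite delays independently of each other and of $(U,W)$.

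### 4.2 Results

**Lemma 3.** *There are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $\Pi=\big(1-\sqrt{C_\varepsilon nh^mI(\sigma)}\big)_+^{1/2}$. If $0<\Delta\le c_\varepsilon h^s$, then*
$$R_n(\tau)\ge2(1-4\varepsilon)\Delta\,\Pi.$$
*If also $0\le J\le c_\varepsilon h^s$, then $R_n(\tau_D)\ge\big(2(1-4\varepsilon)J-C\Delta\big)\Pi$.*

The next lemma supplies a perturbation that matches the bias in Lemma 1.

**Lemma 4.** *As $\kappa\to\infty$, there are signed measures $\sigma$ on $[a,\infty)$ with $\|\sigma\|\le1$ and*
$$\Delta\sim2e^{-2\sqrt{aL\kappa}},\qquad J\sim\sqrt{L\kappa/a}\,\Delta,\qquad\sup_{0\le t\le L}|f_\sigma(t)|\le C\kappa^2e^{-\pi\kappa/2}.$$

## 5 Conclusion

Under mixed exponential delays with rates bounded below, both causal parameters can be learned without time sufficiency, and we have found the exact asymptotic error for a bounded window. The study has limitations. The estimators use the rate bound $a$ and the smoothness indices. The asymptotics run in $\log n$, so the formulas need not be accurate at practical sample sizes. Theorem 3 covers only the eventual effect and restricts $\beta$. Adaptation, and windows that grow with $n$, remain to be studied.

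## References

Essoham Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. *arXiv:2611.26047*, 2026.

Anonymous. Counterfactual delayed feedback learning. Manuscript under double-blind review, n.d.

Jan Beirlant, Martin Bladt, and Ingrid Van Keilegom. Non-parametric cure models through extreme-value tail estimation. *arXiv:2504.00243*, 2025.

Ralph P. Boas. *Entire Functions*. Academic Press, 1954.

Henry J. Brown and Yury Grabovsky. On feasibility of extrapolation of completely monotone functions. *arXiv:2401.15178*, 2024.

Olivier Chapelle. Modeling delayed feedback in display advertising. In *KDD*, pp. 1097–1105, 2014.

David L. Donoho and Richard C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

Mikael Escobar-Bach and Ingrid Van Keilegom. Non-parametric cure rate estimation under insufficient follow-up by using extremes. *Journal of the Royal Statistical Society: Series B*, 81:861–880, 2019.

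Edward H. Kennedy, Sivaraman Balakrishnan, James M. Robins, and Larry Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52(2), 2024.

Shuhan Liu and Matey Neykov. Global minimax rates for heterogeneous treatment effect estimation. *arXiv:2610.37496*, 2026.

Ross A. Maller and S. Zhou. Estimating the proportion of immunes in a censored sample. *Biometrika*, 79(4), 1992.

Yury Polyanskiy and Yihong Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*, 2019.

Uri Shalit, Fredrik D. Johansson, and David Sontag. Estimating individual treatment effect: generalization bounds and algorithms. In *ICML*, pp. 3076–3085, 2017.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

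Aaron Ontoyin Yin, Kelvin Amoaba, Zakari Salifu, Yigit Ihlamur, Fuat Alican, and Ben Griffin. Drift or immaturity? Correcting for maturity matters; learning a young cohort's own speed rarely helps. *arXiv:2611.34991*, 2026.

## A Appendix

### A.1 Related Work

In survival analysis, $1-p_w$ is a cure fraction, and time sufficiency is a form of sufficient follow-up (Maller & Zhou, 1992). Escobar-Bach & Van Keilegom (2019) and Beirlant et al. (2025) correct for insufficient follow-up by extreme value extrapolation. Yin et al. (2026) give a two-point lower bound when the delay law is known up to its speed. For immediate feedback, Kennedy et al. (2024) and Liu & Neykov (2026) establish minimax HTE rates.

The closest analytic work is Brown & Grabovsky (2024). They show that a completely monotone function known to relative precision $\epsilon$ on $[0,L]$ is determined at a fixed $t>L$ to precision $\epsilon^{(2/\pi)\arcsin(L/t)+o(1)}$. Heuristically, balancing this at $\epsilon=n^{-1/2}$ against a tail factor $e^{-at}$ suggests our leading exponent. Their result does not address $t\to\infty$ or rates bounded away from zero, and this balance does not give the multiplicative constant. The weight defining $F_\kappa$ is an elementary substitute for the eigenfunctions they use.

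The closest statistical work is on unseen species. Wu & Yang (2019) estimate support size under a lower bound on the nonzero probabilities. They obtain a risk of the form $\exp(-\Theta(\sqrt{\cdot}\,))$, with different constants in the upper and lower exponents. Ali (2026) finds the exact leading exponent, but no multiplicative constant, for a Poisson mixture problem with intensities in a compact interval.

We follow these works in pairing a linear estimator with an alternating signed measure. The underlying duality is developed by Donoho & Liu (1991) and Polyanskiy & Wu (2019), and the latter also use complex analysis to locate phase transitions. Our residue argument is modeled on classical interpolation formulas (Boas, 1954), and Lemma 3 uses Assouad's method (Tsybakov, 2009).

### A.2 Theorems and Proofs

#### A.2.1 The Proof of Lemma 1

**The negative axis.** The beta integral gives
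$$M_k:=\int_{\mathbb R}(\operatorname{sech}u)^{k+1/2}\cos(\kappa u)\,du=\frac{2^{k-1/2}\,\big|\Gamma\big(\tfrac{k+1/2+i\kappa}2\big)\big|^2}{\Gamma(k+1/2)}.$$
By Stirling's formula and $\Gamma(z+1)=z\Gamma(z)$,
$$M_0\sim2\sqrt{\pi/\kappa}\,e^{-\pi\kappa/2},\qquad\frac{M_1}{M_0}\sim2\kappa,\qquad\frac{M_{k+2}}{M_k}=\frac{\kappa^2+(k+\frac12)^2}{(k+\frac12)(k+\frac32)}.\tag{2}$$
Expanding the exponential in $F_\kappa$ therefore yields
$$F_\kappa(-z)=\sum_{k\ge0}\omega_k\frac{(4z\kappa)^k}{(2k)!},\qquad1-o(1)\le\omega_k\le(1+o(1))\Big(1+\frac{k^2}{\kappa^2}\Big)^{k/2},$$
uniformly in $k$.

Let $z\in[aL/2,aL]$. For $k\le\kappa^{3/5}$, we have $\omega_k\to1$ uniformly. For larger $k$, the $k$th term is at most $2[e^2z(\kappa/k^2+1/k)]^k\le2^{1-k}$ once $\kappa$ is large. The same tail bound holds with $\omega_k$ replaced by one, and differentiation in $z$ only multiplies the terms by $k/z$. Hence
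$$F_\kappa(-z)\sim\cosh(2\sqrt{z\kappa}),\qquad-F_\kappa'(-z)\sim\sqrt{\kappa/z}\,\sinh(2\sqrt{z\kappa}).$$
This proves the claims for $\gamma$ and for $H=-\gamma\ell F_\kappa'(-a\ell)$. By (2), $\|\nu\|\le C\gamma\sqrt\kappa e^{\pi\kappa/2}$. The bounds on the scores follow from $|Z|\le\|\nu\|$ and $|Z^D|\le(\ell+H)\|\nu\|$.

**The positive axis.** Since $F_\kappa(0)=1$, it remains to show that $\sup_{z>0}|F_\kappa(z)|\le1+o(1)$.

Replace $\cos\kappa u$ by $e^{i\kappa u}$ in the definition. In the strip $0\le\operatorname{Im}u<\pi/2$ we have $\operatorname{Re}\cosh u>0$. The integrand is thus analytic there and bounded by the integrable function $|\sinh\operatorname{Re}u|^{-1/2}$. By Cauchy's theorem and dominated convergence, we may move the contour to $\operatorname{Im}u=\pi/2$:
$$M_0F_\kappa(z)=2e^{-\pi\kappa/2}\operatorname{Re}\big(e^{-i\pi/4}\Omega\big),\qquad\Omega=\int_0^\infty\frac{e^{i\phi(v)}}{\sqrt{\sinh v}}\,dv,\qquad\phi(v)=\kappa v+\frac z{\sinh v}.$$
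By (2), it suffices to prove $\limsup\kappa|\Omega|^2\le\pi$ along every sequence with $\kappa\to\infty$ and $z=z_\kappa>0$.

The function
$$G(v)=\phi'(v)\sqrt{\sinh v}=\kappa\sqrt{\sinh v}-\frac{z\coth v}{\sqrt{\sinh v}}$$
increases from $-\infty$ to $\infty$. Its zero $v_0$ satisfies $z=\kappa\sinh^2v_0/\cosh v_0$. The integrand of $\Omega$ is $e^{i\phi}\phi'/G$, so integration by parts gives
$$\Big|\int_0^v\Big|\le\frac2{|G(v)|}\quad(v<v_0),\qquad\Big|\int_v^\infty\Big|\le\frac2{G(v)}\quad(v>v_0).\tag{3}$$
After passing to a subsequence, one of two cases holds.

*Case 1: $\kappa v_0\to y_0<\infty$.* Then $\kappa z\to y_0^2$. Substitute $v=y/\kappa$. Use dominated convergence for $y\le S$ and (3) for $y>S$, where the rescaled tail is $O(S^{-1/2})$. Letting $S\to\infty$ gives
$$\sqrt\kappa\,\Omega\to\int_0^\infty e^{i(y+y_0^2/y)}\frac{dy}{\sqrt y}=e^{2iy_0}\int_{\mathbb R}e^{ix^2}dx.$$
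The equality uses the substitution $x=\sqrt y-y_0/\sqrt y$. The limit has modulus $\sqrt\pi$.

*Case 2: $\kappa v_0\to\infty$.* We have $\phi''(v)=z(1+\cosh^2v)/\sinh^3v$. Put
$$\omega^2=\frac1{\phi''(v_0)}=\frac{\sinh v_0\cosh v_0}{\kappa(1+\cosh^2v_0)}\le\frac{\tanh v_0}\kappa,$$
so that $\omega=o(\tanh v_0)$. The logarithmic derivatives of $\sinh v$ and $\phi''(v)$ are $O(\coth v)$. For fixed $S$, both functions are therefore constant up to a factor $1+o(1)$ on $|v-v_0|\le S\omega$. Taylor's formula on this interval and (3) outside it give
$$\Omega=\frac{\omega\,e^{i\phi(v_0)}}{\sqrt{\sinh v_0}}\Big(\int_{-S}^Se^{iy^2/2}dy+O(1/S)+o(1)\Big).$$
Letting $S\to\infty$, we obtain $\kappa|\Omega|^2\sim2\pi\cosh v_0/(1+\cosh^2v_0)\le\pi$. □

#### A.2.2 The Proof of Lemma 2

There are at most $n$ cubes, and each arm of each cube has expected usable count at least $\eta^2nqh_0^m$. By Chernoff's bound, the estimator is set to zero with probability $O(n^{-2})$.

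Outside this event, condition on all covariates, treatments and usability indicators. The mean of $\bar Z_{w,Q}$ is within $B+Ch_0^\beta$ of $g_w(y)$ for every $y\in Q$. Hence the mean of $\hat g(x)$ is within $2(1+\varepsilon)(B+Ch_0^\beta)$ of $\int K_xg$. By Taylor's formula, this integral is within $C_\varepsilon h^s$ of $g(x)$. By Cauchy–Schwarz, the variance is at most
$$\frac{CV}{nqh_0^m}\sum_Q\Big(\int_QK_x\Big)^2\le\frac{CV}{nq}\int K_x^2\le\frac{C_\varepsilon V}{nqh^m}.\qquad\square$$

#### A.2.3 The Proof of Lemma 3

**The instances satisfy the assumptions.** Take $c_\varepsilon\le\varepsilon/2$. Then $\eta\le p_0\le1-2\varepsilon\le p_1\le1-\varepsilon/2$. Assumptions 1–3, overlap, monotonicity and principal ignorability hold by construction.

The mean finite delay under $\mu^u$ is
$$d(u)=\frac{\int\lambda^{-1}d\mu^0+(1-2\varepsilon)uJ}{1-\varepsilon+(1-2\varepsilon)u\Delta}.$$
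Therefore
$$\tau(x)=\text{const}+2(1-2\varepsilon)(1-\varepsilon)\Delta\,u(x),\qquad\tau_D(x)=d(u(x))-d(-u(x)),$$
and $d(1)-d(-1)=2(1-2\varepsilon)J/(1-\varepsilon)+O(\Delta)$.

The derivatives of $u(x)$ of order $j$ are $O_\varepsilon(h^{-j})$, and those of $d(u)$ of any fixed positive order are $O(\Delta+|J|)$. The Hölder constants of $p_w$ and $\tau$ are thus $O_\varepsilon(\Delta h^{-s})$, and those of $d_w$ and $\tau_D$ are $O_\varepsilon((\Delta+|J|)h^{-s})$. They are admissible when $c_\varepsilon$ is small.

**One sign is hard to detect.** Flip $\xi_Q$ and condition on $W$, $T$ and $X\in Q$. The response density is at least $(\varepsilon/2)ae^{-at}$ and changes by at most $2|f_\sigma(t)|$. The probability of seeing no response is at least $\varepsilon/2$. By Cauchy–Schwarz, its squared change is at most
$$4\Big(\int_0^T|f_\sigma|\Big)^2\le\frac4a\int_0^Tf_\sigma^2e^{at}dt.$$
Averaging, the $\chi^2$ divergence between the laws of one unit is at most $C_\varepsilon h^mI(\sigma)$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the two sample laws $\mathbb P_\pm$ satisfy $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\Pi^2$.

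**The risk.** At a point of $Q$ where $|u|=1$, let $g_\pm$ be the two values of the estimand. Every estimator satisfies
$$\tfrac12\mathbb E_+(\hat g-g_+)^2+\tfrac12\mathbb E_-(\hat g-g_-)^2\ge\Big(\frac{g_+-g_-}2\Big)^2\Pi^2.$$
Average over the other signs and integrate over these points, which have total volume at least $1-\varepsilon$. Both bounds follow. □

#### A.2.4 The Proof of Lemma 4

**A residue identity.** Define
$$\lambda(v)=a+\frac\kappa L(\cosh v-\operatorname{sech}v),\qquad\Theta(v)=\kappa(v+\tanh v),\qquad R(v)=\frac{e^{-v^2}}{v^2+\alpha^2},$$
where $\alpha\in(0,\pi/2)$ solves $\lambda(i\alpha)=0$. This equation reads $\kappa\sin^2\alpha/\cos\alpha=aL$, so $\alpha=\sqrt{aL/\kappa}\,(1+O(1/\kappa))$. Let $v_j\in\mathbb R$ solve $\Theta(v_j)=j\pi$, and put
$$\sigma^\circ=\sum_{j\in\mathbb Z}(-1)^j\frac{R(v_j)}{\Theta'(v_j)}\,\delta_{\lambda(v_j)}.\tag{4}$$
This measure is carried by $[a,\infty)$.

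For $v=x+iy$ with $0\le y<\pi/2$, we have
$$\operatorname{Im}\tanh v=\frac{\sin y\cos y}{|\cosh v|^2},\qquad\operatorname{Re}(\operatorname{sech}v-\cosh v)=\frac{\cosh x\cos y\,(\sin^2y-\sinh^2x)}{|\cosh v|^2}.$$
When $\sin^2y>\sinh^2x$,
$$\cosh x\,(\sin^2y-\sinh^2x)\le\sin^2y\,(1+\sinh^2x)(1-\sinh^2x)\le\sin y.$$
Thus $\operatorname{Im}\tanh v\ge\big(\operatorname{Re}(\operatorname{sech}v-\cosh v)\big)_+$, which gives
$$\operatorname{Im}\Theta(v)+t\operatorname{Re}\lambda(v)\ge\kappa y\qquad(0\le t\le L).\tag{5}$$
Taking $t=0$ and using symmetry, the only zeros of $\sin\Theta$ in $|\operatorname{Im}v|<\pi/2$ are the $v_j$.

Let $f(\lambda)$ be $1$ or $\lambda e^{-t\lambda}$, and consider the odd function $\Xi(v)=R(v)f(\lambda(v))/\sin\Theta(v)$. Apply the residue theorem to rectangles exhausting the strip $|\operatorname{Im}v|\le y$, where $\alpha<y<\pi/2$. Place the vertical sides at $\pm x$ with $\kappa(x+1)\in\pi(\mathbb Z+\frac12)$. On these sides $|\sin\Theta|$ stays bounded below as $x\to\infty$, so the Gaussian factor makes their contribution vanish. We obtain
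$$\int f\,d\sigma^\circ=-\sum_{\text{nonreal poles in the strip}}\operatorname{Res}\Xi-\frac1{\pi i}\int_{\mathbb R}\Xi(x+iy)\,dx.\tag{6}$$

**The mass and the density.** Take $y=\pi/2-1/\kappa$. On this line, $|R|\le Ce^{-x^2}$ and $|\lambda|\le C\kappa^2\cosh x$. By (5) and $|\sin\Theta|\ge\sinh\operatorname{Im}\Theta$, we also have $|e^{-t\lambda}/\sin\Theta|\le Ce^{-\pi\kappa/2}$ for $0\le t\le L$.

For $f=\lambda e^{-t\lambda}$, the poles at $\pm i\alpha$ are removable. Hence $|f_{\sigma^\circ}(t)|\le C\kappa^2e^{-\pi\kappa/2}$ on $[0,L]$. For $f=1$, (6) gives
$$\int d\sigma^\circ=\frac{e^{\alpha^2}}{\alpha\sinh(\kappa\alpha+\kappa\tan\alpha)}+O(e^{-\pi\kappa/2})\sim\frac2\alpha e^{-2\sqrt{aL\kappa}}.$$

**The norm.** On the real line, $\kappa\le\Theta'\le2\kappa$ and $|\Theta''|\le C\kappa$. Hence $1/\Theta'(v_j)=(1+O(1/\kappa))(v_j-v_{j-1})/\pi$. Since $R$ is even and decreasing on $[0,\infty)$,
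$$\|\sigma^\circ\|\le\frac1{2\kappa\alpha^2}+\frac{1+O(1/\kappa)}\pi\int_{\mathbb R}R\le\frac{1+o(1)}\alpha.$$
The measure $\sigma=\sigma^\circ/\max(\|\sigma^\circ\|,1/\alpha)$ now satisfies every claim except possibly the one about $J$.

**The value of $J$.** Use the scores of Section 3 with $\ell=L$ and frequency $\kappa-2\log\kappa$. Lemma 1 gives $\gamma\sim\Delta$ and $H\sim\sqrt{L\kappa/a}$. As functions of $D$, the scores vanish beyond $L$. Therefore
$$\int\mathbb E_\lambda Z\,d\sigma=\int_0^LZ(t)f_\sigma(t)\,dt=O(\gamma\kappa^{5/2-\pi})=o(\Delta),$$
and likewise $\int\mathbb E_\lambda Z^Dd\sigma=o(H\Delta)$. By (1), the first relation says $\int b\,d\sigma\sim\Delta$. The second then gives
$$J=H\int b\,d\sigma+\int\frac b\lambda\,d\sigma+o(H\Delta)\sim H\Delta,$$
because the middle term is $O(\Delta)$ and $H\to\infty$. □

#### A.2.5 The Proofs of Theorems 1 and 2

Suppose that $\ell=L+O(1/\log n)$ and $\pi\kappa=\log(nr_n^{m/s})+O(\log\log n)$. Then $\pi\kappa=\log n-(2m/s)\sqrt{A\log n}+O(\log\log n)$. Expanding the square root gives
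$$2e^{-2\sqrt{a\ell\kappa}}\sim\frac{r_n}2,\qquad\sqrt{\ell\kappa/a}\sim H_n:=\sqrt{\frac{L\log n}{\pi a}}.\tag{7}$$

**Lower bounds.** Choose $h\asymp(r_n\log n)^{1/s}$ with $1/h$ an integer, and set $e^{\pi\kappa}=nh^m\log^5n$. By Lemma 4 and (7), $\Delta\sim r_n/2$ and $J\sim H_nr_n/2$, and both are $o(h^s)$. Moreover, $nh^mI(\sigma)=O(\kappa^4/\log^5n)\to0$. Applying Lemma 3 and then letting $\varepsilon\to0$ proves both lower bounds.

**Upper bound for $\tau$.** Take
$$\ell=L-\frac1{\log n},\quad q=c_0(\log n)^{-k_0},\quad h=\frac{r_n^{1/s}}{\log n},\quad h_0\asymp r_n^{2/\beta},\quad e^{\pi\kappa}=\frac{nqh^m}{\log^4n}.$$
By Assumptions 1 and 2, conditioning on $W=w$ and $T\ge\ell$ does not change the law of $D(w)$ given $X$. Non-responders have score zero. Integrating (1) against $\mu_{w,x}$, Lemma 1 and (7) show that $Z$ satisfies Lemma 2 with
$$g_w=p_w,\qquad B\sim r_n/2,\qquad V\le Cr_n^2\kappa e^{\pi\kappa}.$$
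Every term multiplying $C_\varepsilon$ in Lemma 2 is $o(r_n)$. Hence $\limsup R_n(\tau)/r_n\le1+\varepsilon$ for every $\varepsilon>0$.

**Upper bound for $\tau_D$.** Split the sample in half. On the first half, compute $Z$ with the frequency $\tilde\kappa$ given by $e^{\pi\tilde\kappa}=nqh_0^m/\log^4n$. For $x\in Q$, let $\tilde p_w(x)$ be $\bar Z_{w,Q}$ clipped to $[\eta,1]$, with an empty mean set to one.

Since $\pi\tilde\kappa=\log n-O(\sqrt{\log n})$, these scores have bias $O(r_n)$ and are bounded by $Cr_n(nqh_0^m/\log^3n)^{1/2}$. The count bound in Lemma 2, Hoeffding's inequality and a union bound give $\sup_{w,x}|\tilde p_w(x)-p_w(x)|\le Cr_n$ with probability $1-O(n^{-2})$.

Condition on a first half for which this bound holds. On the second half, use the score $Z^D/\tilde p_W(X)$ with frequency $\kappa$. By (1), the conditional mean of $Z^D$ is within $(1+o(1))p_wH_nr_n/2$ of $p_wd_w$. Also $p_w/\tilde p_w=1+O(r_n)$ and $d_w\le1/a$. Lemma 2 therefore applies with
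$$g_w=d_w,\qquad B\sim H_nr_n/2,\qquad V\le CH_n^2r_n^2\kappa e^{\pi\kappa}.$$
Clip the final estimate to $[-1/a,1/a]$, so that the exceptional event contributes $O(1/n)$. This gives $\limsup R_n(\tau_D)/(H_nr_n)\le1+\varepsilon$ for every $\varepsilon>0$. □

#### A.2.6 The Proof of Theorem 3

Let $e_N=N^{-1/\rho}$ if $\theta\ne a$, and $e_N=\sqrt{\log N/N}$ if $\theta=a$. For every large $N$ we construct:

1. a score that vanishes for non-responders, with $|\mathbb E_\lambda Z-1|\le Ce_N$ and $\mathbb E_\lambda Z^2\le CNe_N^2$ for all $\lambda\ge a$;
2. a signed measure on $[a,\infty)$ with $\|\sigma\|\le C$, $\Delta\asymp e_N$ and $I(\sigma)\le C/N$.

These objects suffice. Choose $h$ so that $h^s\asymp e_N$ with $N=nh^m$, which makes $h^s$ the asserted rate. For the upper bound, apply Lemma 2 with all units usable and $h_0\asymp(\log^2n/n)^{1/m}$. The condition on $\beta$ ensures $h_0^\beta=o(h^s)$. For the lower bound, apply Lemma 3 with $\varepsilon=1/8$ to a small constant multiple of $\sigma$.

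When $\theta\ge a$, write $\theta_\pm=(\theta\pm a)/2$ and
$$\alpha=\arccos(\theta_-/\theta_+)=2\arctan\sqrt{a/\theta}=\pi/\rho.$$

**The score.** Take $Z=\mathbb I(D\le T)\,g(D)e^{\theta D}$, so that
$$\mathbb E_\lambda Z=\lambda\int_0^\infty g(t)e^{-\lambda t}dt,\qquad\mathbb E_\lambda Z^2=\lambda\int_0^\infty g(t)^2e^{(\theta-\lambda)t}dt.$$
If $\theta<a$, the choice $g=1$ is unbiased and has second moment at most $a/(a-\theta)$. If $\theta=a$, the choice $g(t)=\mathbb I(at\le\log N)$ has bias at most $1/N$ and second moment at most $1+\log N$.

If $\theta>a$, let $e^{\pi\kappa}=N$, $k=\theta_-+1$, and $M=e^{\kappa(\pi/2-\alpha)}=\sqrt N e_N$. Put
$$P(\lambda)=\frac{\cosh\big(\kappa\arccos((\lambda+\theta_-)/\theta_+)\big)}{\cosh\kappa\alpha}.$$
The function $\cosh(\kappa\arccos z)$ is analytic off $(-\infty,-1]$. Its modulus is at most $\cosh(\pi\kappa/2)$ when $\operatorname{Re}z\ge0$, and at most one on $[1,\infty)$. Thus $P(0)=1$, $|P|\le2M$ on $\operatorname{Re}\lambda\ge-\theta_-$, and $|P|\le2e_N$ on $[a,\infty)$.

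It follows that $k(1-P(\lambda))/(\lambda(\lambda+k))$ is analytic and $O(M/(1+|\lambda|^2))$ on that half-plane. By the Paley–Wiener theorem and Fourier inversion, it is the Laplace transform of a real function $g_1$ such that $e^{\theta_-t}g_1(t)$ has $L^2$ and $L^\infty$ norms $O(M)$.

Take $g(t)=e^{-kt}+g_1(t)$. Then $\mathbb E_\lambda Z=1-kP(\lambda)/(\lambda+k)$, so the bias is at most $2e_N$. Writing $\lambda=a+(\lambda-a)$ gives
$$\mathbb E_\lambda Z^2\le a\|e^{\theta_-t}g\|_2^2+\|e^{\theta_-t}g\|_\infty^2\le CM^2.$$

**The signed measure.** If $\theta<a$, take $\sigma=N^{-1/2}\delta_a$. Otherwise define $\sigma$ by (4) with
$$\lambda(v)=\theta_+\cosh v-\theta_-,\qquad\Theta(v)=\kappa v,\qquad R(v)=\frac{e^{-v^2}}{(v^2+\alpha^2)(v^2+\alpha_1^2)}.$$
Here $\alpha_1=2$ if $\theta>a$, and $\alpha_1=\pi/2+1/\kappa$ if $\theta=a$. Then $\|\sigma\|\le C$ and $\lambda(\pm i\alpha)=0$. Identity (6) holds in both uses below by the same argument, with vertical sides at $\kappa x\in\pi(\mathbb Z+\frac12)$.

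First take $f=1$ and $y=3$. This gives
$$\Delta=\frac1{\alpha_1^2-\alpha^2}\Big(\frac{e^{\alpha^2}}{\alpha\sinh\kappa\alpha}-\frac{e^{\alpha_1^2}}{\alpha_1\sinh\kappa\alpha_1}\Big)+O(e^{-3\kappa}).$$
Thus $\Delta\asymp e^{-\kappa\alpha}$ if $\theta>a$, and $\Delta\asymp\kappa e^{-\pi\kappa/2}$ if $\theta=a$.

Next take $f=\lambda e^{-t\lambda}$ and $y=\pi/2$. In the closed strip, $\operatorname{Re}\lambda\ge-\theta_-$ and $\Xi$ has no nonreal poles. On its upper edge, $\lambda=-\theta_-+i\theta_+\sinh x$. Hence (6) expresses $e^{-\theta_-t}f_\sigma(t)$ as a Fourier integral in the variable $\theta_+\sinh x$, whose derivative is at least $\theta_+$. By Plancherel's theorem,
$$I(\sigma)=\int_0^\infty f_\sigma(t)^2e^{-2\theta_-t}dt\le Ce^{-\pi\kappa}\int_{\mathbb R}\big|(R\lambda)(x+i\pi/2)\big|^2dx.$$

If $\theta>a$, the last integral is $O(1)$, and we choose $e^{\pi\kappa}=N$. If $\theta=a$, its integrand is at most $C/(x^2+\kappa^{-2})$, so the integral is $O(\kappa)$, and we choose $e^{\pi\kappa}=N\log N$. In both cases $I(\sigma)\le C/N$ and $\Delta\asymp e_N$. □
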